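# Graph-Theoretic Bounds on Control Energy for Multi-Agent Systems with Designed Switching Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the energy that leaders need to steer $n$ followers under the nearest neighbor law with symmetric weights in $[0,1]$. The designer chooses $m$ weighted topologies on a given graph, together with the switching signal. With one leader, one topology and a polynomial horizon, the energy is known to be $\exp(\Omega(n/\log n))$. We prove that two topologies suffice to reach every configuration of unit norm in time $2^{11b}$ with energy $2^{15b}$, where $b$ is the telephone broadcast time from the leaders. Time and energy are therefore polynomial on complete graphs, hypercubes and bounded-degree graphs of logarithmic diameter. For bipartite graphs and a sufficiently long polynomial horizon, we show that the logarithm of the optimal energy is $r/m$, up to polylogarithmic factors and additive terms. Here $r$ is the largest distance from the leaders, $m\ge2$, and either the degrees are $O(\log n)$ or $m\ge2\lceil\log_2n\rceil+1$. Examples and open questions close the paper.

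## I. Introduction

Leader-follower control aims to move a large group of agents by commanding only a few of them. Whether this is possible depends on who communicates with whom. Tanner [1] posed the question as a controllability problem. Zamani and Lin [2] showed that connectivity suffices once the link weights may be chosen. Liu, Lin and Chen [3] extended this to switching topologies, where only the union graph has to be connected. They ended by asking how the switching and the control should be designed together so that a configuration is reached optimally.

This question matters because a controllable network may be impossible to steer in practice. For a fixed symmetric network with few inputs, the eigenvalues of the controllability Gramian decay almost exponentially [4], [5]. Weights can be tuned numerically [6], and some directed networks behave well [7], but no choice of bounded symmetric weights removes the obstruction.

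Switching is a natural remedy. Li et al. [8] found that temporal networks can need far less energy than their static aggregates. In [9] they described how the energy scales with the duration of the snapshots. Mason and Girard [10] bounded the length of controllable switching sequences in discrete time. These works do not show how the optimal energy grows with the number of agents when only a few topologies are available, or which features of the graph govern it.

This paper addresses that problem for designed weights and designed switching. There are two main results.

1. **Two topologies can remove the exponential obstruction.** On every leader-follower connected graph, two topologies make time and energy at most exponential in the broadcast time (Theorem 1). Whenever a message can be broadcast in $O(\log n)$ rounds, one leader thus controls all $n$ followers exactly, in polynomial time and with polynomial energy. The two topologies use only $n$ links in total.

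2. **On bipartite graphs the exponent is the radius divided by the number of topologies.** A lower bound of this form holds for all weights and all switching signals (Theorem 2). On a sufficiently long polynomial horizon it is attained up to logarithmic factors and terms, provided that $m\ge2$ and either the degrees are $O(\log n)$ or $m\ge2\lceil\log_2n\rceil+1$ (Theorems 3 and 4).

Distance from the inputs has been linked to control energy in static networks [11], [12]. There, however, the cost is nearly exponential in $n$ even when all distances are short. To our knowledge, the connection with broadcasting and the two-sided bound under switching are new.

The paper is arranged as follows. Section II formulates the problem. Section III treats two topologies, and Section IV treats any number. Section V gives examples, and Section VI lists open questions.

## II. Preliminaries and Problem Formulation

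### A. Graph Theory Preliminaries

The available links form an undirected graph $\mathcal G$ with $n\ge2$ followers, $\ell\le n$ leaders and maximum degree $\Delta$. We assume throughout that $\mathcal G$ is *leader-follower connected*, meaning that every follower has a path to a leader. Let $d(v)$ be the distance from $v$ to the set of leaders. The *radius* is $r=\max_v d(v)$.

**Definition 1** ([13]). Initially only the leaders are informed. In each round, every informed agent may inform at most one neighbor. The *broadcast time* $b$ is the least number of rounds in which all agents can be informed.

Letting each agent call its children in a shortest-path forest in turn shows that $r\le b\le\Delta r$.

### B. Multi-agent Control Energy with Switching Topology

A *topology* assigns a weight $w_{uv}=w_{vu}\in[0,1]$ to each link. Weight zero turns the link off, and the upper bound fixes the unit of time. Given $m$ topologies and a piecewise constant switching signal $\sigma$, each follower obeys

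$$\dot x_v=\sum_u w^{\sigma(t)}_{uv}(x_u-x_v).$$

As in [3], the vector $z$ of leader states is the input. Unlike [3], we allow neither self-loops nor negative weights. In matrix form,

$$\dot x=-L_{\sigma(t)}x+B_{\sigma(t)}z,\tag{1}$$

where each $L_i$ is symmetric and positive semidefinite.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $e_v$ for a coordinate vector. The matrices $e^{-sL_i}$, $s\ge0$, are contractions in both norms. If a disturbance $f$ is added to (1), the maximum principle gives

$$|x(t)|_\infty\le\max\{|x(0)|_\infty,\sup|z|_\infty\}+\|f\|_1,\qquad \|f\|_1=\int|f(t)|_\infty\,dt.\tag{2}$$

**Definition 2.** The *control energy* of given topologies and a given signal is the least $E$ such that every $g\in\mathbb R^n$ can be reached from $0$ with $\int|z|^2dt\le E|g|^2$. For $T\ge1$, let $E_m(\mathcal G,T)$ be its infimum over all choices of at most $m$ topologies and all signals of duration at most $T$.

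The control energy is the reciprocal of the smallest eigenvalue of the controllability Gramian. One signal must serve all targets.

### C. Fixed Topology and Controllability Gramian

The following benchmark comes from Penzl's argument [5].

**Lemma 1.** Let $J=\lceil\log_2(1+2\Delta T)\rceil$ and $k=\lfloor(n-1)/(\ell J)\rfloor$. Then $E_1(\mathcal G,T)\ge9^k/(4\Delta^2T)$.

*Proof.* Put $A=L+I/T$. The Gramian is at most $e^2W$, where $AW+WA=BB^\top$ and $\|W\|\le\Delta^2T/2$. For $p>0$ and $C_p=(A-pI)(A+pI)^{-1}$, the matrix

$$W-C_pWC_p=2p(A+pI)^{-1}BB^\top(A+pI)^{-1}$$

has rank at most $\ell$. Let $C$ be the product of the $C_p^k$ over $p=2^j/T$, $0\le j<J$. Each eigenvalue of $A$ lies in one of the intervals $[p,2p]$, so $\|C\|\le3^{-k}$. By telescoping, $W-CWC$ has rank at most $\ell Jk<n$. Hence $\lambda_{\min}(W)\le9^{-k}\|W\|$. ∎

With one leader and polynomial $T$, a fixed topology therefore costs $\exp(\Omega(n/\log n))$ on every graph.

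## III. Control Energy of Multi-agent System with Two Topologies

Fix a broadcast with $b$ rounds. Each follower $v$ is informed in a round $j(v)$ by a parent $p(v)$. This defines a forest rooted at the leaders. Put $\rho=2^{-11}$.

**The topologies.** Give the link $\{p(v),v\}$ the weight $\rho^{j(v)-1}$. Place it in topology 1 if $v$ has odd depth in the forest, and in topology 2 otherwise. Each topology is a disjoint union of stars, each consisting of a parent and its children.

**The signal.** Write $[i,s]$ for running topology $i$ for time $s$. Let $\sigma_0$ be empty, and define by concatenation

$$\sigma_j=\sigma_{j-1},\ [1,\rho^{1-j}],\ \sigma_{j-1},\ [2,\rho^{1-j}],\ \sigma_{j-1}.\tag{3}$$

The signal $\sigma_j$ has $3^j-1$ intervals, each of length at least one. Its duration satisfies $T_j=3T_{j-1}+2\rho^{1-j}$, so $T_j\le3\rho^{1-j}$.

The first two copies of $\sigma_{j-1}$ load values into the agents informed before round $j$. The two long intervals pass these values to the newly informed agents. The last copy puts the earlier agents at their targets. Since all rounds share the same two topologies, the new links also act during loading. To cancel this effect exactly, we carry a disturbance through the induction.

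Let $V_j$ be the set of followers informed by round $j$. Let $S_j$ be system (1) on $V_j$, with the links of rounds at most $j$ and an additive disturbance $f\in L^1$. Write $X=(x,z)$.

**Lemma 2.** There is a linear map $(x_0,g,f)\mapsto z$ such that, under $\sigma_j$, the solution of $S_j$ from $x_0$ ends at $g$. The input is constant on each interval of $\sigma_j$. With $\mu=|x_0|_\infty+|g|_\infty+\|f\|_1$,

$$\sup_t|X(t)|_\infty\le16^j\mu,\qquad \int_0^{T_j}|X(t)|_\infty\,dt\le17\rho^{1-j}\mu.\tag{4}$$

*Proof.* The case $j=0$ is empty. Assume the result for $j-1$. Call the agents of $V_{j-1}$ *old* and those of $V_j\setminus V_{j-1}$ *new*. Call the three copies of $\sigma_{j-1}$ in (3) *loadings* and the other two intervals *transfers*.

*Step 1: a modified system.* Let $S_j'$ be $S_j$ with the links of round $j$ turned off during the loadings. We first control $S'_j$ under an arbitrary disturbance $F$. Put $\nu=|x_0|_\infty+|g|_\infty+\|F\|_1$.

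A new agent $v$ is a leaf of a star in one topology of $S_j$, and is isolated in the other. Its star contains no other new agent, because a parent makes at most one call per round.

Suppose that all other members of this star have the same value $\alpha_v$ when the corresponding transfer begins. If the center is a leader, hold it at $\alpha_v$ during that transfer. Constant vectors are equilibria of the star, so

$$x_v(T_j)=(1-\theta_v)x_v(0)+\theta_v\alpha_v+\varepsilon_v,\qquad \theta_v=1-(e^{-R})_{vv}.\tag{5}$$

Here $R$ is $\rho^{1-j}$ times the Laplacian of the star, restricted to its followers. The term $\varepsilon_v$ is a linear function of $F$ alone, and $|\varepsilon_v|\le\|F\|_1$.

The only link at $v$ has weight $\rho^{j-1}$. Hence $R_{vv}=1$ and $(R^2)_{vv}\le2$. Let $\omega$ be the spectral measure of $R$ at $e_v$. By Cauchy–Schwarz and $\lambda/(1+\lambda)\le1-e^{-\lambda}$,

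$$1=\Big(\int\lambda\,d\omega\Big)^2\le\int\frac{\lambda}{1+\lambda}\,d\omega\int\lambda(1+\lambda)\,d\omega\le3\theta_v.$$

This bound does not depend on the size of the star. We can therefore solve (5) for $x_v(T_j)=g_v$ with $|\alpha_v|\le3\nu$.

During a loading, the old agents follow $S_{j-1}$, so the induction hypothesis lets us prescribe their final values. In loading $i\in\{1,2\}$, give the value $\alpha_v$ to the old members of each star of topology $i$ that contains a new agent $v$. Give the value zero to all other old agents. During transfers, hold at zero every leader whose value has not been specified. In the third loading, steer the old agents to their entries of $g$. This control is linear in $(x_0,g,F)$ and takes $S'_j$ to $g$.

*Step 2: estimates.* By (2), $|X|_\infty\le4\nu$ during the transfers, and the new agents are bounded by $4\nu$ at all times. Each use of the induction hypothesis thus has data of size at most $4\nu+3\nu+\nu=8\nu$. It follows that

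$$\int_{\rm loadings}|X|_\infty\,dt\le3\cdot17\rho^{2-j}\cdot8\nu+3T_{j-1}\cdot4\nu\le444\rho^{2-j}\nu,\tag{6}$$

and

$$\sup|X|_\infty\le8\cdot16^{j-1}\nu,\qquad \int_0^{T_j}|X|_\infty\,dt\le(444\rho+8)\rho^{1-j}\nu.\tag{7}$$

*Step 3: restoring the links.* Evaluate along this trajectory the terms that the omitted links would contribute to $\dot x$ during the loadings. Call the resulting function $\Gamma(x_0,g,F)$, and set it to zero during the transfers. It is linear in $(x_0,g,F)$. The links of round $j$ form a matching, so (6) gives

$$\|\Gamma(x_0,g,F)\|_1\le2\rho^{j-1}\cdot444\rho^{2-j}\nu\le\nu/2.$$

Thus $F\mapsto f+\Gamma(x_0,g,F)$ is a contraction of $L^1$. Its fixed point is linear in $(x_0,g,f)$. At the fixed point, the trajectory of $S'_j$ with disturbance $F$ is a trajectory of $S_j$ with disturbance $f$. Moreover, $\nu\le\mu+\nu/2$, so $\nu\le2\mu$. Since $2(444\rho+8)<17$, (7) implies (4). ∎

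**Theorem 1.** For every leader-follower connected graph with broadcast time $b$,

$$E_2(\mathcal G,2^{11b})\le2^{15b}.$$

The design uses $n$ links. Its switching signal depends only on $b$, has dwell time at least one, and has fewer than $3^b$ switches.

*Proof.* Apply Lemma 2 with $j=b$, $x_0=0$ and $f=0$ to each tree of the forest separately. All trees use the same signal $\sigma_b$. If $g'$ is the target on one tree, its leader spends at most

$$16^b\cdot17\rho^{1-b}|g'|_\infty^2\le2^{15b}|g'|^2.$$

Sum over the trees, and note that $T_b\le2^{11b}$. ∎

**Remark 1.** Time and energy are polynomial in $n$ whenever $b=O(\log n)$. This includes all graphs of bounded degree and radius $O(\log n)$, and hence bounded-degree expanders. With one leader, Lemma 1 shows that fewer than two topologies cannot achieve this. Fewer than $n$ links cannot even connect the followers to the leaders.

**Remark 2.** Bounds of the form $2^{O(b)}$ also hold if the leader velocity $\dot z$ is charged. Replace $z$, extended by zero to negative times, by its average over the preceding window of length $48^{-b}/4$. By (2) and (4), the final state changes by at most $|g|_\infty/2$. Inverting this perturbation of the identity gives an exact control with $|\dot z|\le2^{O(b)}|g|$.

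## IV. Control Energy of Multi-agent System with Multi-Topology

We now allow $m$ topologies and begin with a limitation. Its proof reverses time and changes signs across the bipartition, as in the classical treatment of Jacobi matrices [14]. The new ingredient is a logarithmic clock, against which the influence of the leaders travels at bounded speed.

**Theorem 2.** If the subgraph induced by the followers is bipartite, then for all $m\ge1$ and $T\ge1$,

$$E_m(\mathcal G,T)\ge\frac1{500\,n\Delta^2T}\exp\Big(\frac{2r}{1+4m\ln(1+\Delta T)}\Big).\tag{8}$$

*Proof.* The right side decreases with $T$, so we may take $T$ to be the actual duration. Let $\chi_v=\pm1$ according to the bipartition. Consider any trajectory from $0$ to $\chi$, and put

$$M=\sup_t|x(t)|_\infty\ge1,\qquad H=\ln(3M),\qquad \gamma=4(H+2).$$

Use backward time $s=T-t$, and set $\xi_v(s)=\chi_vx_v(T-s)$. Then $\xi_v(0)=1$, $\xi_v(T)=0$ and $|\xi_v|\le M$. If $d(v)\ge2$, all neighbors of $v$ are followers, and

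$$\xi_v'=\sum_uw_{uv}(s)(\xi_v+\xi_u).\tag{9}$$

Let $k_v(s)=\sum_uw_{uv}(s)$ and $c_v(s)=\int_0^sk_v$. Let $\tau_i(s)$ be the time spent in topology $i$ during the backward interval $[0,s]$. Define the clock

$$\varphi(s)=\sum_{i=1}^m\ln(1+\Delta\tau_i(s)).$$

While topology $i$ is in use, $\varphi'=1/(\tau_i+1/\Delta)$ and $k_v\tau_i\le c_v$. Since $k_v\le\Delta$,

$$k_v\le(c_v+1)\varphi'.\tag{10}$$

Put

$$\beta_v(s)=2M\exp\big(\gamma\varphi(s)+1-d(v)\big),\qquad \zeta_v=\xi_v+\beta_v.$$

Call $v$ *remote* at time $s$ if $\beta_v(s)<2M$. A remote agent has $d(v)\ge2$ and $\zeta_v\le3M$, and it was remote at all earlier times. Every other follower has $\zeta_v\ge M\ge1$.

Let $s^*$ be the supremum of the times in $[0,T]$ up to which both of the following hold:

- $\zeta_u\ge0$ for every follower $u$;
- $c_v\le H+1$ for every remote agent $v$.

Both hold at $s=0$. Suppose that $v$ is remote at $s^*$. Its neighbors satisfy $\beta_u\le e\beta_v$. By (9) and (10), on $[0,s^*)$,

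$$\zeta_v'\ge k_v\zeta_v+\beta_v\big(\gamma\varphi'-(1+e)k_v\big)\ge k_v\zeta_v.$$

Therefore $e^{c_v(s^*)}\le\zeta_v(s^*)\le3M$. At time $s^*$, all followers thus have $\zeta_v\ge1$, and all remote agents have $c_v\le H$. Both conditions hold with room to spare, and no agent becomes remote again. Continuity forces $s^*=T$.

For an agent with $d(v)=r$, we obtain $\beta_v(T)=\zeta_v(T)\ge1$. Hence

$$r\le1+\ln(2M)+\gamma\varphi(T)\le(H+2)\big(1+4m\ln(1+\Delta T)\big).$$

On the other hand, (1) gives $M^2\le\Delta^2T\int|z|^2dt$. Combining these inequalities with $|\chi|^2=n$ and $9e^4<500$ proves (8). ∎

**Remark 3.** The proof uses the single target $\chi$. The bound therefore persists if the weights and the signal may depend on the target.

We turn to upper bounds, which do not require bipartiteness. Fix a shortest-path forest rooted at the leaders, with parent map $p$. Put $\Lambda=2n$. Take integers $h_0\ge0$, $1\le h,q\le n$ and $2\le D\le n$, and set $K=hqD\le\Lambda^3/8$.

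Consider the *band* of followers $\mathcal B=\{v:h_0<d(v)\le h_0+h\}$. Let $U$ be the set of followers with $d(v)\le h_0$. Let $\mathbf 1_U$ be its indicator vector, and let $\Pi$ set the coordinates in $U$ to zero.

Divide $\mathcal B$ into *groups* of children of a common parent, with one exception: if $h_0>0$, all agents at distance $h_0+1$ form one group. Assume that each group has at most $D^q$ members. Give them distinct labels

$$(a_1(v),\dots,a_q(v))\in\{1/D,2/D,\dots,1\}^q.$$

For each $i\le q$ and each parity, define a topology consisting of the links $\{p(v),v\}$ with $v\in\mathcal B$ and $d(v)$ of that parity, weighted by $a_i(v)$. These $2q$ topologies satisfy $\|L_j\|\le\Lambda$.

**Definition 3.** A *word* of length $k\ge1$ is a vector of the form

$$L_{j_k}\cdots L_{j_2}B_{j_1}e_a\quad\text{if }h_0=0,\qquad Q_kL_{j_k}\cdots Q_1L_{j_1}\mathbf 1_U\quad\text{if }h_0>0,$$

where $a$ is a leader and $Q_i\in\{I,\Pi\}$.

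**Lemma 3.** For $v\in\mathcal B$, the vector $e_v$ is a linear combination of words of length at most $K$, with coefficients whose absolute values sum to at most $\Lambda^{2K}$.

*Proof.* Let $C$ be the group of $v$, and let $A_i=\operatorname{diag}(a_i(u))_{u\in C}$. Since the labels are distinct,

$$\Big(\prod_{i=1}^q\prod_{\lambda\ne a_i(v)}(A_i-\lambda I)\Big)A_1\mathbf 1_C=\alpha e_v,\qquad|\alpha|\ge D^{-qD},\tag{11}$$

where $\lambda$ ranges over $\{1/D,\dots,1\}$. There are at most $qD$ matrix factors. Every partial product applied to $\mathbf 1_C$ has maximum norm at most one.

Write $L^{(i)},B^{(i)}$ for the matrices of the topology with index $i$ and the parity of $d(v)$. For $c$ supported on $C$, we have the following identities.

- If $d(v)=1$, then $A_1\mathbf 1_C=B^{(1)}e_{p(v)}$ and $A_ic=L^{(i)}c$.
- If $d(v)=h_0+1>1$, then $A_1\mathbf 1_C=-\Pi L^{(1)}\mathbf 1_U$ and $A_ic=\Pi L^{(i)}c$.
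- If $d(v)>h_0+1$, then
$$A_1\mathbf 1_C=(\mathbf 1_C^\top A_1\mathbf 1_C)e_{p(v)}-L^{(1)}e_{p(v)},\qquad A_ic=L^{(i)}c+(\mathbf 1_C^\top A_ic)e_{p(v)}.$$

We use induction on $d(v)$. In the third case, let $\kappa\ge1$ bound the coefficient sum for $e_{p(v)}$. In the other cases put $\kappa=1$. The first factor in (11) produces a sum at most $\Lambda\kappa$. Each further factor turns a bound $S\ge\kappa$ into $2S+n\kappa\le\Lambda S$. Each factor adds at most one to the word length.

After division by $\alpha$, one level of the band thus adds at most $qD$ to the length and multiplies the bound by at most $\Lambda^{2qD}$. There are at most $h$ levels. ∎

Next we turn words into controls. For $h_0>0$, temporarily allow an instantaneous *reset to $u$*, namely $x\mapsto\Pi x+u\mathbf 1_U$. Put

$$\delta=\Lambda^{-14},\qquad \eta=\Lambda^{-24K},\qquad N=\Lambda^9.$$

A word of length $k\le K$ and durations $s_1,\dots,s_k\in[0,\delta]$ define a *pulse* of amplitude $u$.

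- If $h_0=0$, run $[j_1,s_1]$ with $z=ue_a$, and then $[j_2,s_2],\dots,[j_k,s_k]$ with $z=0$.
- If $h_0>0$, reset to $u$. Then run $[j_1,s_1],\dots,[j_k,s_k]$ with $z=0$, resetting to zero after interval $i$ whenever $Q_i=\Pi$.

A pulse acts on the band as $x_{\mathcal B}\mapsto Px_{\mathcal B}+u\psi$. All factors involved are contractions, and each exponential is within $\Lambda\delta$ of the identity. Thus

$$\|P\|\le1,\qquad\|P-I\|\le K\Lambda\delta\le1/(2N),\qquad|\psi|\le1.\tag{12}$$

**Lemma 4.** There is a sequence of at most $N$ pulses such that the matrix $\Phi$ from their amplitudes to the final state of the band, started at zero, satisfies $\Phi\Phi^\top\succeq(\eta^2/8)I$.

*Proof.* We first show that for every unit vector $y$ supported on $\mathcal B$, some pulse has $|y^\top\psi|\ge\eta$. Some coordinate of $y$ has modulus at least $n^{-1/2}$. By Lemma 3, some word then has inner product with $y$ of modulus at least $\Lambda^{-3K}$.

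For this word, regard $f=y^\top\psi$ as a power series in $s_1,\dots,s_k$. The coefficient of $s_1\cdots s_k$ is that inner product, up to sign. Each coefficient of total degree $j$ has modulus at most $\Lambda^{j+1}$, and there are at most $k^j$ of them. Since $k\Lambda\delta\le\Lambda^{-10}$, truncating at total degree $4K$ changes $f$ on $[0,\delta]^k$ by at most $\Lambda^{-40K}$.

Markov's inequality [15] states that a polynomial of degree at most $S$ on $[0,\delta]$ has derivative bounded by $2S^2/\delta$ times its maximum modulus. For $S=4K$, this factor is at most $\Lambda^{20}$. Applying it to the truncation once in each variable gives

$$\max_{[0,\delta]^k}|f|\ge\Lambda^{-23K}-\Lambda^{-40K}\ge\eta.$$

We now choose the pulses in reverse order of use, by a determinant argument familiar from the elliptical potential lemma [16]. Given pulses $1,\dots,j$, put

$$\phi_i=P_1\cdots P_{i-1}\psi_i,\qquad W_j=\sum_{i\le j}\phi_i\phi_i^\top,\qquad \epsilon=\eta^2/8.$$

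Stop if $W_j\succeq\epsilon I$. Otherwise, for $j<N$, take a unit eigenvector $y$ with eigenvalue less than $\epsilon$. By (12), $|(P_1\cdots P_j)^\top y|\ge1/2$. We can therefore choose the next pulse with $|y^\top\phi_{j+1}|\ge\eta/2$. Then

$$\frac{\det(W_{j+1}+\epsilon I)}{\det(W_j+\epsilon I)}=1+\phi_{j+1}^\top(W_j+\epsilon I)^{-1}\phi_{j+1}\ge2.$$

If this happened $N$ times, we would have $2^N\le(1+N/\epsilon)^n\le\Lambda^{(48K+11)n}$. But $(48K+11)n\log_2\Lambda<2\Lambda^5<N$. The procedure therefore stops. ∎

**Theorem 3.** Let $\mathcal G$ be leader-follower connected.

(a) If $q\ge1$ and $D\ge2$ are integers with $D^q\ge\Delta$, then

$$E_{2q}(\mathcal G,1)\le(2n)^{48rqD}.$$

(b) If $m\ge2\lceil\log_2n\rceil+1$, then, for an absolute constant $C$,

$$\ln E_m\big(\mathcal G,(2n)^{23}\big)\le C\Big(\frac rm\ln^3n+\ln^2n\Big).$$

*Proof.* (a) A group has at most $\min(\Delta,n)$ members, so we may reduce $q$ and $D$ to at most $n$. Use Lemma 4 with $h_0=0$ and $h=r$. No resets occur, and the duration is at most $NK\delta\le1$. A target $g$ is reached with amplitudes satisfying $|u|^2\le8\eta^{-2}|g|^2$. The energy is at most $\delta|u|^2\le\Lambda^{48K}|g|^2$.

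(b) Take $D=2$, $q=\lceil\log_2n\rceil$, $m'=\lfloor m/(2q+1)\rfloor$ and $h=\lceil r/m'\rceil$. Divide the followers into at most $m'$ bands, with $h_0=0,h,2h,\dots$.

Apply Lemma 4 to the bands in turn, starting with the farthest. End each stage with $h_0>0$ by a reset to zero. Each band is then zero when its stage begins, and later stages leave it unchanged. The total map from amplitudes to final states is block diagonal, with $n$-th singular value at least $\eta/\sqrt8$. There are at most $n(N(K+1)+1)\le\Lambda^{13}$ resets.

It remains to implement the resets. For each band, add one topology with unit weights on the links $\{p(v),v\}$, $v\in U$. The total number of topologies is at most $m$. Replace a reset by running this topology for time $\Lambda^9$, with all leaders at the reset value.

Let $L_U$ be its matrix on $U$. Cauchy–Schwarz along the path from $v$ to its leader gives $x_v^2\le n\,x^\top L_Ux$, so $L_U\succeq n^{-2}I$. By (2), the process with ideal resets satisfies $|x|_\infty\le|u|_\infty$. Each replacement therefore introduces an error of at most $2\sqrt n\,e^{-4\Lambda^7}|u|$, which the subsequent dynamics do not enlarge. The total error is at most

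$$\Lambda^{14}e^{-4\Lambda^7}|u|\le\eta|u|/6.$$

The actual map thus has $n$-th singular value at least $\eta/\sqrt8-\eta/6\ge\eta/6$. It reaches every $g$ exactly, with energy at most

$$n\Lambda^9\cdot36\eta^{-2}|g|^2\le\Lambda^{48K+13}|g|^2.$$

The duration is at most $\Lambda^{22}+n\le\Lambda^{23}$. Finally, $K=2qh\le2q(1+6qr/m)$. ∎

The two bounds combine into a graph-theoretic characterization. A quantity is called *quasi-polynomial* if it is at most $\exp((\ln n)^{O(1)})$.

**Theorem 4.** Suppose that the follower subgraph is bipartite.

(a) Fix $\kappa>0$, and let $m\ge2$ and $(2n)^{23}\le T\le n^\kappa$. If $\Delta\le\kappa\ln n$ or $m\ge2\lceil\log_2n\rceil+1$, then

$$\frac{c\,r}{m\ln n}-C\ln n\ \le\ \ln E_m(\mathcal G,T)\ \le\ C\Big(\frac rm\ln^3n+\ln^2n\Big),$$

where $c,C>0$ depend only on $\kappa$.

(b) A family of such graphs with polylogarithmic maximum degree can be controlled in quasi-polynomial time and energy with two topologies if and only if its radius is polylogarithmic. The same criterion holds if polylogarithmically many topologies are allowed.

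*Proof.* (a) The lower bound is Theorem 2. For $m\ge2\lceil\log_2n\rceil+1$, the upper bound is Theorem 3(b). Otherwise both $m$ and $\Delta$ are $O(\ln n)$. Theorem 3(a), with $q=1$ and $D=\max(2,\Delta)$, then gives $\ln E_m\le O(r\ln^2n)\le O((r/m)\ln^3n)$.

(b) *Necessity:* By (8), $r$ is polylogarithmic whenever $m$ is polylogarithmic and $T$ and $E_m$ are quasi-polynomial. *Sufficiency:* Apply Theorem 3(a) with $q=1$. ∎

## V. Examples

**Four agents.** Take the cycle $0,2,1,3$ with leader $0$, which is the union graph of the first example in [3]. Agent 0 calls 2 in round one. In round two, 0 calls 3 and 2 calls 1. Topology 1 has weights $w_{02}=1$ and $w_{03}=\rho$, and topology 2 has $w_{21}=\rho$. The signal is

$$[1,1],[2,1],[1,2048],[1,1],[2,1],[2,2048],[1,1],[2,1].$$

**Complete graphs and hypercubes.** With one leader and $n+1=2^b$ agents, the broadcast time is $b$. The complete graph with equal weights is uncontrollable [1]. Choosing fixed weights restores controllability [2], but at a cost of $\exp(\Omega(n/\log n))$ in polynomial time. On either graph, two topologies give time at most $(n+1)^{11}$ and energy at most $(n+1)^{15}$.

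**Grids and paths.** Take a horizon as in Theorem 4(a). On a square grid with one leader, a fixed topology needs energy at least $\exp(n^{1-o(1)})$. For every fixed $m\ge2$, the optimal energy is $\exp(n^{1/2+o(1)})$. On a path with the leader at one end, it remains $\exp(n^{1+o(1)})$ for every fixed $m\ge2$.

**Stars.** Some restriction on $\Delta$ or $m$ is needed in Theorem 4. Let the leader be the center of a star, so that $r=1$. The Gramian is $\int\phi\phi^\top dt$, where

$$\phi_v(t)=w_v^{\sigma(t)}\prod_{i=1}^me^{-w_v^i\tau_i(t)}$$

and $\tau_i(t)\le T$ is the time spent in topology $i$ after $t$.

Cover $[0,1]$ by $J=1+\lceil\log_2T\rceil$ intervals, namely $[0,1/T]$ and intervals of the form $[a,2a]$. On each, Taylor expansion approximates $w\mapsto e^{-w\tau}$ within $5\cdot3^{-k}$ by a polynomial of degree less than $k$. For $[a,2a]$, this follows from Cauchy's estimate on the disc with center and radius $3a/2$.

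All vectors $\phi(t)$ thus lie within $\sqrt n\,((1+5\cdot3^{-k})^m-1)$ of one subspace of dimension at most $(J(k+1))^m$. Choose $k$ maximal with this dimension below $n$. For fixed $m$ and polynomial $T$, we obtain $\ln E_m=\Omega(n^{1/m}/\log n)$.

## VI. Conclusions and Future Work

Connectivity of the union graph decides whether a switching multi-agent system can be controlled [3]. When the weights and the switching are designed, two further graph parameters bound the cost. The broadcast time gives an upper bound with only two topologies. On bipartite graphs, under the assumptions of Theorem 4, the radius divided by the number of topologies gives the optimal exponent up to logarithmic factors and terms.

Three questions remain open.

1. For bipartite graphs of bounded degree and two topologies, $r=O(\log n)$ suffices for polynomial time and energy, while $r=O(\log^2n)$ is necessary. We have not closed this gap.
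2. The proof of Theorem 2 fails in the presence of odd cycles, and we do not know whether its conclusion survives.
3. The polynomial exponents have not been optimized, and the controls are open loop. A feedback design with small exponents would be needed for practical use.
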